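\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Exact Price of Anarchy for Symmetric Network Routing Games\\ with Two Weighted Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact price of anarchy of pure Nash equilibria in symmetric two-player routing games on directed networks. The results cover all positive weights, both uniform and proportional costs, and polynomial latencies with non-negative coefficients of any maximum degree $d$. We also determine the corresponding values for symmetric two-player congestion games. For proportional costs the two classes always have the same price of anarchy. For uniform costs, networks are strictly better if and only if the weight ratio exceeds a threshold $\omega_d$. Here $\omega_1\approx 2.023$ and $\omega_d\sim d/\ln\phi$, where $\phi$ is the golden ratio. In particular, we find exactly when, and by how much, the affine bounds of van den Bosse, Uetz and Walter for these games can be improved on networks. A single network with six vertices is a worst case among networks for all degrees and weights. The upper bound rests on an inequality that holds in every network equilibrium, although it need not correspond to any deviation.
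\end{abstract}

\section{Introduction}

This paper asks whether two selfish players who route through a common network can do as badly as two players who choose from an arbitrary common family of resource sets. For affine latencies, van den Bosse, Uetz and Walter~\cite{BUW} computed the price of anarchy of six classes of two-player congestion games as a function of the weights. In five of them their worst-case instances are networks. The exception is the class of symmetric simultaneous games with uniform costs. We show that this exception is unavoidable, and we find the exact value for networks. We begin with the model.

\paragraph{Problem definition.}
Two players have weights $w_1\ge w_2>0$, and $w=w_1/w_2$ is the \emph{weight ratio}. In a \emph{symmetric congestion game}, both choose an action from the same family of subsets of a finite set of resources. In a \emph{symmetric network routing game}, the resources are the arcs of a directed graph and the actions are its simple $s$-$t$-paths. Cycles and parallel arcs are allowed.

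Each resource $r$ has a latency function $f_r$, which is a polynomial of degree at most $d$ with non-negative coefficients. Here $d\ge1$ is an integer, and $d=1$ is the affine case. In an action profile $A=(A_1,A_2)$, player $i$ has latency
\[
  L_i(A)=\sum_{r\in A_i} f_r\Big(\sum_{k:\,r\in A_k}w_k\Big).
\]
Her cost is $L_i(A)$ under \emph{uniform costs} and $w_iL_i(A)$ under \emph{proportional costs}. Up to a constant factor, the total cost is therefore
\[
  C(A)=\gamma L_1(A)+L_2(A),\qquad
  \gamma=\begin{cases}1&\text{for uniform costs,}\\ w&\text{for proportional costs.}\end{cases}
\]

\paragraph{Equilibria.}
The players move simultaneously. By an \emph{equilibrium} we mean a pure Nash equilibrium, that is, a profile in which neither player can lower her latency by changing her own action. Equilibria always exist for $d=1$, but this is not guaranteed for higher degrees~\cite{HK}.

\paragraph{Price of anarchy.}
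For fixed weights and fixed $d$, the price of anarchy of a class of games is the smallest $R$ such that $C(E)\le R\cdot C(O)$ for every game in the class, every equilibrium $E$ and every profile $O$.

\paragraph{Contribution and known results.}
We find this number for the four classes in Table~\ref{tab_overview}, for all $w$ and $d$. We also determine exactly when the restriction to networks lowers it.

\begin{table}[htb]
  \caption{Price of anarchy of symmetric simultaneous two-player games. The expressions $R_{hj}$ are defined in Section~\ref{sec_results}.}
  \label{tab_overview}
  \begin{center}
  \renewcommand{\arraystretch}{1.2}
  \begin{tabular}{c|c|l|l|l}
    \textbf{Network} & \textbf{Cost} & \textbf{Known for $d=1$}~\cite{BUW} & \textbf{Exact value for all $d$} & \textbf{Result}\\ \hline
    yes & uni  & at least $\frac{2w+2}{w+2}$; supremum $2$ & $\max\{R_{11},R_{21}\}$ & Thm.~\ref{thm_uni}\\
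    no  & uni  & three expressions in $w$ & $\max\{R_{11},R_{13},R_{23}\}$ & Thm.~\ref{thm_uni}\\
    yes & prop & two expressions in $w$ & $\max\{R_{11},R_{12}\}$ & Thm.~\ref{thm_prop}\\
    no  & prop & the same two expressions & $\max\{R_{11},R_{12}\}$ & Thm.~\ref{thm_prop}
  \end{tabular}
  \end{center}
\end{table}

Earlier results suggest that the restriction to networks should make no difference. For $n$ unweighted players with affine latencies, symmetric congestion games have price of anarchy $(5n-2)/(2n+1)$~\cite{CK}, and Correa, de Jong, de Keijzer and Uetz~\cite{CJKU} showed that this is tight for networks. For arbitrarily many weighted players with proportional costs, the price of anarchy is known for affine~\cite{AAE} and polynomial~\cite{Aland} latencies, and symmetric networks are again a worst case~\cite{BGR}. In nonatomic routing, two parallel arcs already suffice~\cite{Roughgarden}. Better bounds are known for special topologies, such as extension-parallel networks~\cite{Fotakis}. Our improvement for uniform costs needs no assumption on the topology.

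The closest work is~\cite{BUW}. Our worst-case network is the graph in their Figure~7, and four of our instances extend theirs to higher degrees. The instance with ratio $R_{21}$ is new even for $d=1$. Our upper bounds are dual certificates in the sense of~\cite{Bilo,BUW}. However, the linear program of~\cite{BUW} cannot distinguish networks from other games: it keeps only four actions and merges resources that lie in the same ones. We show that one additional inequality captures the entire effect of the network structure on the price of anarchy. Its proof uses the classical device of integrating over the cuts given by shortest-path distances.

\paragraph{Outline.}
Section~\ref{sec_results} states the results and proves the lower bounds. Section~\ref{sec_dual} contains the upper bounds and the comparison of networks with congestion games. Section~\ref{sec_conclusion} lists open questions.

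\section{Results for symmetric simultaneous games}
\label{sec_results}

Rescaling the loads preserves the class of latency functions, so we assume $w_1+w_2=1$. Put
\[
  p=w_1^d=\Big(\frac{w}{w+1}\Big)^{d},\qquad q=w_2^d=\Big(\frac{1}{w+1}\Big)^{d},\qquad K=1-pq .
\]
We will often use that $0<q\le p$, $p+q\le 1$ and $\gamma\ge1$. The following expression occurs for both cost functions:
\[
  R_{11}=\frac{\gamma(1+p)+1+q}{\gamma p\,(1+p+q-pq)+2q}.
\]

\begin{figure}[htb]
  \begin{center}
  \begin{tikzpicture}[
    node/.style={draw,thick,circle,inner sep=0mm,minimum size=5mm},
    arc/.style={draw,->,thick}]
    \node[node] (s) at (0,0) {$s$};
    \node[node] (b) at (2.3,1) {$b$};
    \node[node] (a) at (2.3,-1) {$a$};
    \node[node] (c) at (5,1) {$c$};
    \node[node] (e) at (5,-1) {$e$};
    \node[node] (t) at (7.3,0) {$t$};
    \draw[arc] (s) to node[below] {$1$} (a);
    \draw[arc] (s) to node[above] {$2$} (b);
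    \draw[arc] (b) to node[above] {$3$} (c);
    \draw[arc] (c) to node[above] {$4$} (t);
    \draw[arc] (e) to node[below] {$5$} (t);
    \draw[arc] (a) to node[below] {$6$} (e);
    \draw[arc,dashed] (a) to (b);
    \draw[arc,dashed] (c) to (e);
  \end{tikzpicture}
  \end{center}
  \caption{The worst-case network. The labels are resource numbers, and dashed arcs have latency $0$. In the equilibrium the players use $s$-$a$-$b$-$c$-$t$ and $s$-$b$-$c$-$e$-$t$. It is compared with the profile $s$-$b$-$c$-$t$ and $s$-$a$-$e$-$t$.}
  \label{fig_network}
\end{figure}

\subsection{Uniform costs}

Here $\gamma=1$, and we need three more expressions:
\begin{gather*}
  R_{21}=\frac{2K+q(1-p^2)}{(2p-p^2+q)K+q(1-p^2)},\qquad
  R_{23}=\frac{2K}{(p+q)(2-p-q)},\\
  R_{13}=\frac{2+p+q-pq-q^2-2pq^2}{p+3q+p^2-pq-p^2q-2pq^2-q^3}.
\end{gather*}

\begin{theorem}
  \label{thm_uni}
  Let $d\ge1$ and $w\ge1$. For symmetric two-player games with uniform costs, the price of anarchy equals
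  \begin{enumerate}[label=(\alph*)]
    \item $\max\{R_{11},R_{21}\}$ for network routing games, where it is attained on the network in Figure~\ref{fig_network};
    \item $\max\{R_{11},R_{13},R_{23}\}$ for congestion games.
  \end{enumerate}
\end{theorem}

\begin{theorem}
  \label{thm_threshold}
  For each $d\ge1$ there is a unique weight ratio $\omega_d>1$ at which
  \[
    \Psi(p,q)=(2-p)(p^2+p-1)-q\,(p^3+2p^2-3p+1)-q^2(2p+p^2-2p^3)+q^3
  \]
  vanishes. The two values in Theorem~\ref{thm_uni} both equal $R_{11}$ if $w\le\omega_d$. The value for networks is strictly smaller if $w>\omega_d$. As $d\to\infty$ we have $\omega_d\sim d/\ln\phi$, where $\phi=(1+\sqrt5)/2$.
\end{theorem}

For affine latencies these statements read as follows.

\begin{corollary}
  \label{cor_affine}
  Let $\xi\approx2.986$ be the positive root of $x^5-4x^3-11x^2-10x-3$. The price of anarchy of symmetric two-player network routing games with affine latencies and uniform costs equals
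  \[
    \frac{3(w+1)^3}{2w^3+5w^2+6w+2}\ \text{ if } 1\le w\le\xi,
    \qquad
    \frac{2w^4+6w^3+10w^2+9w+3}{w^4+4w^3+7w^2+7w+2}\ \text{ if } w\ge\xi .
  \]
  It is smaller than the value for symmetric congestion games if and only if $w$ exceeds the positive root $\omega_1\approx2.023$ of $x^5+2x^4-x^3-10x^2-8x-2$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor_affine}]
  For $d=1$ the two fractions are $R_{11}$ and $R_{21}$. Clearing denominators shows that $R_{21}-R_{11}$ has the sign of the first quintic at $w$. The second quintic at $w$ equals $(w+1)^5\Psi(p,q)$. Each quintic has exactly one positive root by Descartes' rule of signs.
\end{proof}

The gap is numerically small. For $d=1$ and $w=3$, the values are $444/275\approx1.615$ for networks and $85/52\approx1.635$ for congestion games.

For $d=1$, the expressions $R_{11}$, $R_{13}$ and $R_{23}$ are the ratios of the three instances used for \cite[Theorem~5]{BUW}. That theorem places the change from the first to the second at $w=2$. There $R_{11}=81/50$ still exceeds $R_{13}=34/21$, and the correct breakpoint is $\omega_1$.

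\subsection{Proportional costs}

Now $\gamma=w$, and we put
\[
  R_{12}=\frac{p\,\big(\gamma(1+p)+1+q\big)}{(1+p)(\gamma p^2+q)} .
\]

\begin{theorem}
  \label{thm_prop}
  Let $d\ge1$ and $w\ge1$. For symmetric two-player games with proportional costs, the price of anarchy equals $\max\{R_{11},R_{12}\}$, both for congestion games and for network routing games. It is attained on the network in Figure~\ref{fig_network}.
\end{theorem}

The case $d=1$ is \cite[Theorem~8]{BUW}. For large degrees, the worst weights are nearly equal under both cost functions.

\begin{corollary}
  \label{cor_all_weights}
  In each class of Table~\ref{tab_overview}, the supremum of the price of anarchy over all weights is $(1/\sqrt2+o(1))\,2^d$ as $d\to\infty$. This is attained asymptotically at $w=2^{1/d}$, whereas equal weights give $(2/3+o(1))\,2^d$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor_all_weights}]
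  In an equilibrium, player~1 pays at most $L_1(O)/p$ in latency, and so does player~2, because either could move to $O_1$. Hence the price of anarchy is at most $(\gamma+1)/(\gamma p)\le 2/p$. It is thus below $2^{d}/2$ unless $p\le4\cdot2^{-d}$.

  In that range we have $w=1+O(1/d)$, and so $\gamma=1+o(1)$ and $pq=(1+o(1))4^{-d}$. Moreover, $R_{12}=O(1)$, and $w\le\omega_d$ for large $d$. The price of anarchy is therefore $R_{11}=(2+o(1))/(p+2q)$. Finally, $p+2q\ge2\sqrt{2pq}$, with equality for $w^d=2$.
\end{proof}

\subsection{Worst-case instances}
\label{sec_instances}

We define instances $I_{hj}$ for $h\in\{1,2\}$ and $j\in\{1,2,3\}$. They have resources $1,\dots,7$ and the actions
\[
  E_1=\{1,3,4\},\qquad E_2=\{2,3,5\},\qquad O_1=\{2,3,4,7\},\qquad O_2=\{1,5,6\}.
\]
Resource $r$ has latency $\beta_rx^d$, with two exceptions. Resource $7$ has constant latency $\beta_7$, and for $h=2$ resource $2$ has constant latency $\beta_2$. Let $(p_1,q_1)=(p,q)$ and $(p_2,q_2)=(1,1)$. Then resource $2$ has latencies $p_h\beta_2$, $q_h\beta_2$ and $\beta_2$ at the loads $w_1$, $w_2$ and $1$.

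We set $\beta_3=1$ and
\[
  (\beta_4,\beta_5,\beta_6,\beta_7)=
  \begin{cases}
    (q/K,\ 1/K,\ 0,\ 0)&\text{if }j=1,\\
    (0,\ 0,\ 1/p,\ 0)&\text{if }j=2,\\
    (0,\ 1,\ 0,\ q)&\text{if }j=3.
  \end{cases}
\]
In all three cases
\begin{equation}
  \beta_5+p\beta_6=1+p\beta_4,\qquad \beta_4+\beta_7=q\beta_5 . \label{eq_tail}
\end{equation}
The last two coefficients are defined by
\begin{equation}
  p\beta_1=\beta_2+\beta_7,\qquad \beta_1=q_h\beta_2+1-q\beta_6 . \label{eq_head}
\end{equation}
They are non-negative, because $(1-pq_h)\beta_2$ equals $p$ for $j=1$ and $p-q$ otherwise.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm_uni} and~\ref{thm_prop}]
  We check that $E=(E_1,E_2)$ is an equilibrium of $I_{hj}$.

  Player~1 has latency $p\beta_1+1+p\beta_4$. On $O_1$ she would have $\beta_2+1+p\beta_4+\beta_7$, and on $O_2$ she would have $p\beta_1+\beta_5+p\beta_6$. By \eqref{eq_tail} and \eqref{eq_head} these three values are equal. On $E_2$ she would have $\beta_2+1+\beta_5$, which is not less since $\beta_5\ge\beta_4+\beta_7$.

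  Player~2 has latency $q_h\beta_2+1+q\beta_5$. On $O_1$ she would have $q_h\beta_2+1+\beta_4+\beta_7$, and on $O_2$ she would have $\beta_1+q\beta_5+q\beta_6$. Again the three values are equal. On $E_1$ she would have $\beta_1+1+\beta_4$, which exceeds them by $1-q\beta_6-\beta_7\ge0$.

  For $j\in\{1,2\}$ we have $\beta_7=0$, so the four actions are paths in Figure~\ref{fig_network}. The only other path is $\{1,3,5\}$. It helps neither player, because $\beta_5\ge p\beta_4$ and $\beta_1\ge q_h\beta_2$. Hence $E$ is then also an equilibrium of the network routing game.

  With $O=(O_1,O_2)$, the total costs are
  \begin{equation}
  \begin{aligned}
    C(E)&=\gamma\,(p\beta_1+1+p\beta_4)+q_h\beta_2+1+q\beta_5,\\
    C(O)&=\gamma\,(p_h\beta_2+p+p\beta_4+\beta_7)+q\,(\beta_1+\beta_5+\beta_6).
  \end{aligned}\label{eq_costs}
  \end{equation}
  For all six pairs $(h,j)$, define $R_{hj}$ as the ratio $C(E)/C(O)$ in $I_{hj}$. Substituting the coefficients gives the five expressions stated above.
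\end{proof}

\section{Duality based proofs}
\label{sec_dual}

Let $J=\{1,2\}$ for network routing games and $J=\{1,2,3\}$ for congestion games. We first show that one of our instances is always a worst case. Afterwards we identify which one.

\begin{theorem}
  \label{thm_upper}
  For either cost function, the price of anarchy of symmetric two-player network routing games, respectively congestion games, equals
  \begin{equation}
    R=\max\{R_{hj}: h\in\{1,2\},\ j\in J\}. \label{eq_R}
  \end{equation}
\end{theorem}

\paragraph{An inequality for networks.}
Let $E=(E_1,E_2)$ be an equilibrium of an arbitrary game in the class, and let $O=(O_1,O_2)$ be any profile. The \emph{length} $\ell_i(r)$ is the latency that player $i$ would have on $r$ if the other player keeps her equilibrium action:
\[
  \ell_1(r)=\begin{cases}f_r(1)&\text{if } r\in E_2,\\ f_r(w_1)&\text{otherwise,}\end{cases}
  \qquad
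  \ell_2(r)=\begin{cases}f_r(1)&\text{if } r\in E_1,\\ f_r(w_2)&\text{otherwise.}\end{cases}
\]
The length of a set is the sum of the lengths of its elements. Then $L_i(E)=\ell_i(E_i)$, and by symmetry of the game
\begin{equation}
  \ell_i(E_i)\le\ell_i(O_k)\qquad\text{for all } i,k\in\{1,2\}. \label{eq_nash}
\end{equation}
Now consider the set
\[
  N=\big(O_2\setminus(E_2\setminus E_1)\big)\cup(E_1\setminus E_2).
\]

\begin{lemma}
  \label{lem_cut}
  In a symmetric network routing game, $\ell_2(E_2)\le\ell_2(N)$.
\end{lemma}

\begin{proof}
  Let $\delta(v)$ be the $\ell_2$-distance from $s$ to $v$. An arc $r=(u,v)$ \emph{crosses} the level $\theta$ if $\delta(u)\le\theta<\delta(v)$. The levels crossed by $r$ form an interval of length at most $\ell_2(r)$. Since $E_2$ is a shortest path, $\delta(t)=\ell_2(E_2)$. It thus suffices to show that each $\theta\in[0,\delta(t))$ is crossed by an arc of $N$.

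  Every $s$-$t$-path has an arc that crosses $\theta$. The path $E_2$ has exactly one, because $\delta$ is non-decreasing along it. Let $r\in O_2$ and $r'\in E_1$ cross $\theta$. If $r\notin N$, then $r$ is the unique crossing arc of $E_2$, and $r\notin E_1$. So $r'\ne r$, and therefore $r'\in E_1\setminus E_2\subseteq N$.
\end{proof}

The set $N$ need not contain an $s$-$t$-path, as Figure~\ref{fig_network} shows. The inequality fails for $I_{13}$ and $I_{23}$, where $\ell_2(N)=\ell_2(E_2)-q$.

\paragraph{Dual multipliers.}
For the moment let $R$ be any real number. To a number $\pi$ we associate numbers $\lambda,\mu_1,\mu_2,\mu_3$ by
\begin{gather}
  \pi=Rq+(\lambda-\gamma)p, \label{eq_lambda}\\
  \mu_1=\frac{(R-1)q(1+\gamma p)}{K},\qquad \mu_2=\frac{(R-\pi)q}{p},\qquad \mu_3=q\,(R-1+R\gamma-\lambda). \notag
\end{gather}
Let $\pi_h$ be the unique value of $\pi$ for which $\lambda=R\gamma p_h-(1-\pi)q_h$. For every $\pi$ we then have
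\begin{equation}
  p\,\big(R\gamma p_h-(1-\pi)q_h-\lambda\big)=(1-pq_h)(\pi_h-\pi). \label{eq_compare}
\end{equation}
We claim that in the instance $I_{hj}$, with $\pi=\pi_h$,
\begin{equation}
  R\,C(O)-C(E)=R\gamma p+\pi+\mu_j-\gamma-1 . \label{eq_identity}
\end{equation}
Indeed, by \eqref{eq_costs} the terms with $\beta_1$ and $\beta_2$ on the left are $\beta_1(\pi-\lambda p)+\beta_2(\lambda-\pi q_h)$. By \eqref{eq_head} they sum to $\pi(1-q\beta_6)-\lambda\beta_7$. So the left-hand side equals
\[
  R\gamma p+\pi-\gamma-1+\big[(R-1)(\gamma p\beta_4+q\beta_5)+(R-\pi)q\beta_6+(R\gamma-\lambda)\beta_7\big],
\]
and the bracket is $\mu_j$.

From now on $R$ is given by \eqref{eq_R}. We fix $\pi=\min\{\pi_1,\pi_2\}$, the associated numbers $\lambda,\mu_1,\mu_2,\mu_3$, and
\[
  \mu=\min_{j\in J}\mu_j,\qquad D=\lambda+\mu-\gamma .
\]
As a function of $\pi$, each sum $\pi+\mu_j$ has slope $1$ or $1-q/p\ge0$. Hence our choice of $\pi$ and $\mu$ minimizes \eqref{eq_identity} over $h\in\{1,2\}$ and $j\in J$. By \eqref{eq_R} the minimum is zero, that is,
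\begin{equation}
  R\gamma p+\pi+\mu=\gamma+1 . \label{eq_balance}
\end{equation}
Call $(h,j)$ with $j\in J$ \emph{active} if $\pi=\pi_h$ and $\mu=\mu_j$. An active pair exists, and every active pair satisfies $R=R_{hj}$.

\begin{lemma}
  \label{lem_mult}
  The following statements hold.
  \begin{enumerate}[label=(\alph*)]
    \item $R(\gamma+q)>\gamma+1$, and in particular $R>1$.
    \item $\lambda\le R\gamma p_h-(1-\pi)q_h$ for $h=1,2$, with equality if and only if $\pi=\pi_h$. Moreover,
    \[
      D=\min\{(1-\pi)(1-q),\ R\gamma(1-p)\},
    \]
    and the $h$-th term is minimal if and only if $\pi=\pi_h$.
    \item $0\le\pi\le1$, $\mu\ge0$ and $0\le pD\le(1-q)\pi$.
    \item $\mu\le\lambda$ and $\mu<\gamma$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) We evaluate \eqref{eq_identity} for $I_{21}$ at $R_0=(\gamma+1)/(\gamma+q)$ in place of $R$. There $\pi_2=R_0q$, and the right-hand side is
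  \[
    R_0\Big(q\cdot\frac{1-q}{K}\cdot\frac{1+\gamma p}{1+\gamma}-\gamma(1-p)\Big)<R_0\big(q-(1-p)\big)\le0 .
  \]
  Hence $R\ge R_{21}>R_0$.

  (b) The first claim is \eqref{eq_compare}. For the second, add $\mu-\gamma$ to both sides and use \eqref{eq_balance}.

  (c) Equation \eqref{eq_lambda} reads $\pi=Rq+pD-p\mu$. Together with $\mu\le\mu_2$ it gives $pD\le(1-q)\pi$. By (b) with $h=2$ we also have $\mu_3\ge q(R-\pi)$.

  Suppose that $\pi>1$. Then $D<0$, so $\pi<Rq-p\mu$. If $\mu\ge0$, this yields $Rq>1$, whereas \eqref{eq_balance} yields $Rq\le Rp<1$. If $\mu<0$, then $\mu$ equals $\mu_2$ or $\mu_3$, and in both cases $p\mu\ge q(R-\pi)$. This yields $\pi<q\pi$, which is also impossible.

  So $\pi\le1$. It follows that $D\ge0$, then that $\pi\ge0$, and that all $\mu_j$ are non-negative.

  (d) If $\pi=\pi_1$, then (b) and \eqref{eq_lambda} give
  \begin{equation}
    K\lambda=R\gamma p+Rq^2-\gamma pq-q , \label{eq_lambda_one}
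  \end{equation}
  and so $K(\lambda-\mu_1)=R(1-q)(\gamma p-q)\ge0$. If $\pi=\pi_2$, they give $(1-p)\lambda=R(\gamma+q)-\gamma p-1$. Then $\lambda\ge\gamma$ by (a), and $\mu=\gamma+D-\lambda\le D<1\le\lambda$. In both cases $2\mu\le\lambda+\mu=\gamma+D<2\gamma$.
\end{proof}

Two more multipliers are needed. Put
\[
  Z=R\gamma-\lambda,\qquad \rho^-=\frac{\mu}{q}-R+1,\qquad
  \rho^+=p\big((R-1)\gamma+\mu\big).
\]
Equation \eqref{eq_balance} and Lemma~\ref{lem_mult}(b),(d) give
\begin{equation}
  \rho^+=1-\pi+(1-p)(\gamma-\mu)>1-\pi,\qquad Z\ge1-\pi . \label{eq_rho}
\end{equation}
Directly from the definitions,
\begin{equation}
  q(\rho^+-\rho^-)=K(\mu_1-\mu)\ge0,\qquad q(Z-\rho^-)=\mu_3-\mu . \label{eq_diff}
\end{equation}
We define
\[
  \kappa=\min\{\rho^+,Z\},\qquad \nu=\max\{0,\rho^--\kappa\}.
\]
For $J=\{1,2,3\}$ we have $\nu=0$ by \eqref{eq_diff}. For both choices of $J$ we claim that
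\begin{equation}
  1-\pi\le\kappa\le Z,\qquad \rho^-\le\kappa+\nu\le\rho^+,\qquad \nu\le pD\le\pi,\qquad Rq+\lambda+\kappa\ge\gamma+1 . \label{eq_kappa}
\end{equation}
The first two statements follow from \eqref{eq_rho} and \eqref{eq_diff}. For the third, if $\nu>0$ then $\kappa=Z\ge0$, so $\nu\le\rho^+-Z\le\rho^+-pZ=pD$; the rest is Lemma~\ref{lem_mult}(c). The fourth is Lemma~\ref{lem_mult}(a) if $\kappa=Z$. If $\kappa=\rho^+$, then \eqref{eq_lambda} and \eqref{eq_rho} give
\[
  Rq+\lambda+\kappa-\gamma-1=(1-p)(\lambda-\mu)\ge0 .
\]

\paragraph{The algebraic proof.}
We now combine the inequalities and check the result for each resource separately.

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
  The lower bound was shown in Section~\ref{sec_instances}. Let $E$ be an equilibrium and $O$ any profile.

  We may assume $O_1\cap O_2=\emptyset$. Otherwise replace each shared resource $r$ in $O_2$ by a new resource with constant latency $f_r(1)$. In a network the new resource is an arc parallel to $r$. In a congestion game we add the modified set $O_2$ as a new action. For both players the new resource is at least as long as $r$, so $E$ remains an equilibrium. Moreover, $C(O)$ does not increase.

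  By \eqref{eq_nash} and Lemma~\ref{lem_cut}, the quantity
  \begin{align*}
    S={}&\lambda\big(\ell_1(O_1)-\ell_1(E_1)\big)+\mu\big(\ell_1(O_2)-\ell_1(E_1)\big)+\kappa\big(\ell_2(O_1)-\ell_2(E_2)\big)\\
       &+(\pi-\nu)\big(\ell_2(O_2)-\ell_2(E_2)\big)+\nu\big(\ell_2(N)-\ell_2(E_2)\big)
  \end{align*}
  is non-negative. Here we use that all five multipliers are non-negative, and that $\nu=0$ for congestion games. It remains to show that $R\,C(O)-C(E)-S\ge0$.

  This expression is a sum over the resources. Fix a resource $r$ and write $F_1=f_r(w_1)$, $F_2=f_r(w_2)$ and $F=f_r(1)$. Table~\ref{tab_dual} lists its contribution. The entry for $E_1\cap E_2$ and $O_1$ has been simplified by \eqref{eq_balance}.

  \begin{table}[htb]
    \caption{Contribution of a resource to $R\,C(O)-C(E)-S$, according to the actions that contain it.}
    \label{tab_dual}
    \begin{center}\small
    \renewcommand{\arraystretch}{1.3}
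    \begin{tabular}{c|c|c|c}
      & neither $O_1$ nor $O_2$ & $O_1$ & $O_2$\\ \hline
      $E_1\setminus E_2$ & $DF_1-\nu F$ & $((R-1)\gamma+\mu)F_1-(\kappa+\nu)F$ & $RF_2+(\lambda-\gamma)F_1-\pi F$\\
      $E_2\setminus E_1$ & $(\kappa+\pi-1)F_2$ & $R\gamma F_1-(1-\pi)F_2-\lambda F$ & $(R-1+\kappa+\nu)F_2-\mu F$\\
      $E_1\cap E_2$ & $(D+\kappa+\pi-1)F$ & $R\gamma(F_1-pF)$ & $RF_2-(\gamma+1-\lambda-\kappa)F$\\
      neither & $0$ & $ZF_1-\kappa F_2$ & $(R-\pi)F_2-\mu F_1$
    \end{tabular}
    \end{center}
  \end{table}

  By linearity it suffices to treat $f_r(x)=x^k$ with $0\le k\le d$. Then $F=1$ and
  \[
    F_1\ge p,\qquad F_1\ge F_2\ge\frac qp\,F_1\ge q .
  \]
  With these inequalities, \eqref{eq_kappa} and $\mu\le\mu_2$ directly show that all entries are non-negative, except for the following two.

  The entry for $E_1\setminus E_2$ and $O_2$ is at least $(Rq/p+\lambda-\gamma)F_1-\pi$. By \eqref{eq_lambda} this equals $\pi(F_1/p-1)\ge0$.

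  For $E_2\setminus E_1$ and $O_1$, write $F_1=\theta p+1-\theta$ with $\theta\in[0,1]$. Let $\eta=\ln w_2/\ln w_1\ge1$. Then $F_2=F_1^\eta$ and $q=p^\eta$, so convexity gives $F_2\le\theta q+1-\theta$. Since $\pi\le1$, the entry is at least
  \[
    \theta\big(R\gamma p-(1-\pi)q-\lambda\big)+(1-\theta)\big(R\gamma-(1-\pi)-\lambda\big).
  \]
  This is non-negative by Lemma~\ref{lem_mult}(b).
\end{proof}

The multipliers also show when the two classes differ. Take $J=\{1,2\}$. By \eqref{eq_identity}, one of $R_{13}$ and $R_{23}$ exceeds $R$ if and only if $\mu_3<\mu$. In view of \eqref{eq_diff},
\begin{equation}
  \text{networks have a strictly smaller price of anarchy}\iff Z<\rho^-\ \text{ for } J=\{1,2\}. \label{eq_criterion}
\end{equation}

\paragraph{Uniform costs.}
Let $\gamma=1$.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm_uni}]
  We first show that $\mu\ne\mu_2$ for either choice of $J$. If $\mu=\mu_2$, eliminating $\pi$ by \eqref{eq_balance} gives $(p-q)\mu=q(R(1+p)-2)$. Then $\mu\le\mu_1$ implies
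  \[
    K\big(R(1+p)-2\big)\le(p-q)(R-1)(1+p).
  \]
  Since $K-p+q=(1-p)(1+q)$, this says $(R-1)(1+p)(1+q)\le K$. But by Lemma~\ref{lem_mult}(a) the left-hand side exceeds $(1+p)(1-q)\ge K$. So no pair $(h,2)$ is active, which proves (a).

  If $(2,1)$ is active, then Lemma~\ref{lem_mult}(b), \eqref{eq_rho} and \eqref{eq_diff} give
  \begin{equation}
    Z=1-\pi<\rho^+=\rho^- . \label{eq_flat}
  \end{equation}
  This means $\mu_3<\mu$, which is impossible for $J=\{1,2,3\}$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_threshold}]
  We begin with the sign of $\Psi$. On $[0,1]$ we have
  \[
    p^3+2p^2-3p+1=p^3-(1-p)(2p-1)>0,\qquad 2p+p^2-2p^3\ge p .
  \]
  As $0<q\le p$, it follows that $\Psi<(2-p)(p^2+p-1)$. Thus $\Psi<0$ whenever $p\le1/\phi$. On the rectangle $[0.6,1]\times[0,0.4]$ we have
  \[
    \partial_p\Psi\ge2-4q-2q^2>0,\qquad \partial_q\Psi<q(3q-2p)\le0 .
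  \]
  Also $\Psi(0.7,0.3)>0$, so $\Psi>0$ whenever $p\ge0.7$.

  As $w$ grows from $1$ to $\infty$, the number $p$ increases from $2^{-d}$ to $1$, and $q\le1-p$ decreases. Hence $\Psi$ has a unique zero $\omega_d>1$, and it is positive exactly for $w>\omega_d$. Since $q\le2^{-d}$, the value of $p$ at this zero tends to $1/\phi$ as $d\to\infty$. Therefore $\omega_d=1/(p^{-1/d}-1)\sim d/\ln\phi$.

  Now take $J=\{1,2\}$. By \eqref{eq_criterion} we must show that $Z<\rho^-$ if and only if $\Psi>0$. We know that $(2,1)$ or $(1,1)$ is active.

  \medskip\noindent\textbf{Case $(2,1)$ is active:}
  Then $Z<\rho^-$ by \eqref{eq_flat}. Lemma~\ref{lem_mult}(b),(c) gives $D=R(1-p)$ and $D\le(1-\pi)(1-q)\le1-q-pD$. So $R(1-p^2)\le1-q$, and Lemma~\ref{lem_mult}(a) yields $2(1-p^2)<1-q^2$. Hence $p>0.7$ and $\Psi>0$. In particular, this case does not occur for $w\le\omega_d$, where therefore $R=R_{11}$.

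  \medskip\noindent\textbf{Case $(1,1)$ is active:}
  Then $R=R_{11}$ and $\rho^-=(R-1)p(1+q)/K$. With \eqref{eq_lambda_one} we obtain
  \[
    K(\rho^--Z)=R_{11}\,(2p+2pq+q^2-1)-(p+q+2pq)=\frac{\Psi(p,q)}{p(1+p+q-pq)+2q}.\qedhere
  \]
\end{proof}

\paragraph{Proportional costs.}
Let $\gamma=w$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm_prop}]
  Take $J=\{1,2\}$ and abbreviate $u=1-q$ and $\sigma=1-\pi$. We have
  \begin{equation}
    \gamma(1-p)=w_1\sum_{k=0}^{d-1}w_1^k\ \ge\ w_1\sum_{k=0}^{d-1}w_2^k=u\ \ge\ p . \label{eq_gamma}
  \end{equation}
  Hence $R\gamma(1-p)>\sigma u$, and Lemma~\ref{lem_mult}(b) gives $\pi=\pi_1$. So $R=\max\{R_{11},R_{12}\}$, which settles the claim for networks. Lemma~\ref{lem_mult}(b),(c) also gives
  \[
    D=\sigma u,\qquad \sigma\le\frac1{1+p},\qquad Z=R\gamma(1-p)+\sigma q .
  \]

  By \eqref{eq_criterion} it remains to rule out $Z<\rho^-$. Suppose that this holds, and put $m=pu-(1-p)$. By \eqref{eq_rho} and the definition of $\rho^+$,
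  \[
    0>Z-\rho^+=(1-p)\big((R-1)\gamma+\mu\big)-\sigma u=\frac{1-p}{p}\,\rho^+-\sigma u .
  \]
  Inserting \eqref{eq_rho} once more gives
  \begin{equation}
    0<(1-p)^2(\gamma-\mu)<\sigma m . \label{eq_first}
  \end{equation}
  In particular $m>0$. This forces $q\le p^2$, as otherwise $m<(1-p)(p+p^2-1)<(1-p)(p+q-1)\le0$. Thus $\mu\le\mu_2\le Rq/p\le Rp$, and \eqref{eq_balance} implies $\mu\le1$. Now \eqref{eq_gamma} and \eqref{eq_first} yield $(1-p^2)(u-1+p)<m$, that is,
  \begin{equation}
    u\,(p^2+p-1)>p^2(1-p). \label{eq_second}
  \end{equation}

  Next, $\mu\le\mu_2$ gives $Z<\rho^-\le(R-\pi)/p-R+1$. After multiplying by $p$ and inserting $Z$, this becomes
  \[
    R\big(p\gamma(1-p)-(1-p)\big)<p-1+\sigma K\le\frac{p(p-q)}{1+p}.
  \]
  The left-hand side is at least $m$, by \eqref{eq_gamma}, $m>0$ and $R>1$. The resulting inequality $(1+p)m<p(p-q)$ simplifies to
  \begin{equation}
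    p^2u<1-p. \label{eq_third}
  \end{equation}

  Together, \eqref{eq_second} and \eqref{eq_third} give $0<p^2+p-1-p^4=(1-p)(p^3+p^2-1)$. So $p^3+p^2>1$. On the other hand, \eqref{eq_third} and $u\ge p$ give $p^3+p<1$. This is a contradiction.
\end{proof}

\section{Concluding remarks}
\label{sec_conclusion}

For two symmetric players, the network structure affects the price of anarchy only through Lemma~\ref{lem_cut}. That inequality concerns only the lighter player, and it matters only for uniform costs and weight ratios above $\omega_d$. No further improvement is possible for any class of directed networks that contains Figure~\ref{fig_network}, such as the planar acyclic ones.

The proof of Lemma~\ref{lem_cut} uses that each player is on a single path. We do not know whether the bound in Theorem~\ref{thm_uni}(a) extends to mixed equilibria. We also do not know how large the gap between networks and congestion games can be for three or more weighted players.

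\end{document}
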